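# The Quantum Multiple-Access Channel with Strictly-Causal Cribbing: An Elementary Achievability Proof and a Counterexample to the Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-dimensional quantum multiple-access channel (MAC) with strictly-causal cribbing is revisited. The main theorem of Pereg, Deppe, and Boche states that a decode-forward region is achievable, and that its regularization is the capacity region when cribbing is robust. The first assertion is given a short, self-contained proof with no added assumptions. Moving part of the first sender's message into the second sender's codebook leaves three single-user decoding problems, so no simultaneous decoder is needed. The second assertion is shown to be false, even for a classical channel. It is recovered, without regularization, for robust cribbing with classical inputs when each input letter gives a product state on the two outputs of the cribbing channel.

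## I. Introduction

In a MAC with cribbing, one transmitter overhears the other and can use what she hears to cooperate. Willems and van der Meulen [1] solved the classical problem with a noiseless observation. Pereg, Deppe, and Boche [2] introduced the quantum model, in which Alice 2 measures a system that leaks from Alice 1's transmission to Bob. Their main theorem [2, Sec. IV-A] treats strictly-causal cribbing and has two parts. Part 1 is the achievability of a decode-forward region. Part 2 identifies the regularization of this region with the capacity region, provided that cribbing is robust.

The difficult step in part 1 is Bob's measurement, which must recover two messages from one block. The journal version of [2] overlooked a commutation problem between typical projectors at this step [3]. The corrected version invokes the multiparty packing lemma of Ding *et al.* [4], which is built on Sen's quantum joint typicality lemma [5].

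Here we change the code so that this step disappears. Once Alice 2 has decoded a message of Alice 1, she sends a portion of it as if it were her own. Every rate pair in the region is then reached with one fixed decoding order, and each measurement is a single-user decoder. The proof uses the triangle inequality, the nonnegativity of a square, and the weak law of large numbers. It quotes no coding theorem or packing lemma, and needs neither the method of types nor time sharing.

We do not prove part 2 as stated, because it is false. We give a classical channel with robust cribbing for which $(\log 3,\log 3)$ is achievable. At $R_2=\log 3$, the claimed formula allows only $R_1\le\log 3-1$. The direct half of part 2 is true and follows from our proof. We also prove the converse half for robust cribbing with classical inputs, under a product condition on the cribbing channel.

Section II describes the model and earlier work. Section III states two lemmas, and Section IV states the results. Section V is a discussion, and the appendices contain the proofs.

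## II. Definitions and Related Work

### A. Notation, States, and Information Measures

Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are to base 2. The symbols $H$ and $I$ denote von Neumann entropy and mutual information. We write $\|F\|_2^2=\mathrm{Tr}(F^\dagger F)$, and $\theta^{x^n}=\bigotimes_i\theta^{x_i}$ for a family of states $\{\theta^x\}$.

The *square-root measurement* of states $\rho_1,\dots,\rho_M$ is the POVM

$$\Lambda_m=G^{-1/2}\rho_mG^{-1/2},\qquad G=\sum_m\rho_m .$$

Inverses are taken on the support of $G$, and the projector onto its kernel is added to $\Lambda_1$.

### B. Quantum Multiple-Access Channel

The model is that of [2]. Alice 1's input passes through a cribbing channel $\mathcal L_{A_1\to A_1'E}$. Alice 2 receives $E$ and supplies $A_2$. Bob receives the output of $\mathcal N_{A_1'A_2\to B}$. Both channels are memoryless.

**Definition 1.** Cribbing is *robust* if $I(A_0;A_1'|E)=0$ in the state $\mathcal L(\theta_{A_1A_0})$, for every reference system $A_0$ and every input $\theta_{A_1A_0}$. Equivalently, this state can be recovered from its marginal on $EA_0$ by a channel acting on $E$.

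**Definition 2.** The MAC has *classical inputs* if $\mathcal L$ and $\mathcal N$ begin by measuring $A_1$ and $A_2$, respectively, in fixed bases.

### C. Coding with Cribbing

The messages $m_1,m_2$ are independent and uniform. Alice 1 encodes $m_1$ in a state of $A_1^n$. At time $i$, Alice 2 first sends $A_{2,i}$. She then measures $E^i$, with an instrument chosen according to her earlier outcomes $z^{i-1}$, and obtains $z_i$. The state that she prepares on $A_2^i$ depends only on $(m_2,z^{i-1})$, and extends her state on $A_2^{i-1}$. Bob measures $B^n$ to estimate both messages.

The capacity region $\mathcal C_{\text{s-c}}$ is the closure of the set of rate pairs attainable with vanishing average error probability.

### D. Related Work

An *ensemble* consists of a distribution $p_Up_{X_1|U}p_{X_2|U}$ and input states $\theta^{x_1}_{A_1}$, $\zeta^{x_2}_{A_2}$. Information quantities are evaluated in the classical-quantum state in which $BE$, given $(u,x_1,x_2)$, is in the state

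$$\omega_{BE}^{x_1,x_2}=(\mathcal N\otimes\mathrm{id}_E)\big(\mathcal L(\theta^{x_1})\otimes\zeta^{x_2}\big).\tag{1}$$

The marginal $\omega_E^{x_1}$ does not depend on $x_2$. The decode-forward region $\mathcal R^{\rm DF}(\mathcal N\circ\mathcal L)$ consists of the nonnegative pairs that satisfy, for some ensemble,

$$R_1\le I(X_1;E|U),\qquad R_2\le I(X_2;B|X_1U),\qquad R_1+R_2\le I(X_1X_2;B).\tag{2}$$

Its closed regularization is

$$\mathcal R^\infty=\mathrm{cl}\bigcup_{n\ge1}\frac1n\mathcal R^{\rm DF}(\mathcal N^{\otimes n}\circ\mathcal L^{\otimes n}).$$

Part 1 of the theorem in [2] is the inclusion $\mathcal R^{\rm DF}\subseteq\mathcal C_{\text{s-c}}$. Part 2 asserts that $\mathcal C_{\text{s-c}}=\mathcal R^\infty$ for robust cribbing. The closure is not written in [2], and our counterexample applies with or without it.

Simultaneous decoding has recently become more accessible. Wilde [6] gives a self-contained account based on tilted states and a Gram-matrix bound, and Kubo and Nagaoka [7] construct a decoder without Sen's inner bound. For the MAC with a common message, Boche and Nötzel [8] decode that message first and then apply the two-sender simultaneous decoder of [9]. For a relay with no message of its own, Savov *et al.* [10] use nested typical projectors on two adjacent blocks (see also [11]). Each of these arguments controls several types of error with one measurement, a task that does not arise below.

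The closest method to ours is Winter's successive decoding for the MAC without cribbing [12]. We combine it with block Markov coding [13] and backward decoding [1], both also used in [2]. Transferring rate between messages known to one encoder is a standard classical device [14]. Our observation is that such a transfer makes successive decoding sufficient for all of (2). The counterexample draws on the idea of Lapidoth and Steinberg [15] that an encoder can gain by describing past noise to the receiver.

## III. Information Theoretic Tools

Both lemmas below are known. Their proofs are included in Appendix A, so that the achievability argument is complete. The first is a form of the gentle measurement lemma [16].

**Lemma 1.** Let $\rho$ be a state, let $0\preceq P_1,\dots,P_r\preceq\mathbb 1$, and set $F=\sqrt{P_r}\cdots\sqrt{P_1}$. Then

$$1-\mathrm{Tr}(F\rho F^\dagger)\le2\sum_{i=1}^r\sqrt{\mathrm{Tr}[(\mathbb 1-P_i)\rho]}.$$

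The second is the single-user theorem of Holevo [17] and Schumacher and Westmoreland [18], with side information.

**Lemma 2.** Fix a distribution $p_{SX}$, states $\sigma^{s,x}$ of a system $C$, and $\gamma\in(0,1)$. There is a sequence $\varepsilon_n\to0$ with the following property. Let $1\le M\le2^{n\gamma I(X;C|S)}$. Draw $S^n$ i.i.d. from $p_S$. Given $S^n$, draw $X^n(1),\dots,X^n(M)$ independently from $\prod_ip_{X|S}(\cdot|S_i)$. Then the square-root measurement of the states $\rho_m=\sigma^{S^n,X^n(m)}$ satisfies

$$\mathbb E\,\mathrm{Tr}[(\mathbb 1-\Lambda_m)\rho_m]\le\varepsilon_n\qquad\text{for every }m.$$

## IV. Main Results

### A. Strictly-Causal Cribbing

The first theorem is part 1 of the theorem in [2], together with the direct half of part 2.

**Theorem 3.** Every finite-dimensional quantum MAC with strictly-causal cribbing satisfies

$$\mathcal R^{\rm DF}\subseteq\mathcal R^\infty\subseteq\mathcal C_{\text{s-c}}.$$

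The proof is in Appendix B. It is guided by the chain rule

$$I(X_1X_2;B)=I(UX_1X_2;B)=I(UX_1;B)+I(X_2;B|X_1U),\tag{3}$$

where the first equality holds because (1) does not depend on $u$. Bob first decodes as much of Alice 1's message as fits into $I(UX_1;B)$. The remainder shares $I(X_2;B|X_1U)$ with Alice 2's message.

### B. Robust Cribbing: A Counterexample

Consider the following channel with classical inputs and arithmetic modulo 3. Alice 1 sends $(S,T)\in\mathbb Z_3^2$, and Alice 2 sends $(V,W)\in\mathbb Z_3^2$. The cribbing channel draws $N$ uniformly from $\{0,1\}$ and outputs two identical classical registers,

$$A_1'=E=(Z,T),\qquad Z=S+N.\tag{4}$$

Bob receives

$$B=(Z+V,\;T,\;D),\qquad D=\begin{cases}W-T&\text{if }W-T\in\{0,1\},\\ \text{a fresh uniform bit}&\text{if }W-T=2.\end{cases}\tag{5}$$

Cribbing is robust, since $A_1'$ is recovered by copying $E$.

**Theorem 4.** For the channel (4)–(5), the pair $(\log3,\log3)$ belongs to $\mathcal C_{\text{s-c}}$. However, $(R_1,\log3)\in\mathcal R^\infty$ implies $R_1\le\log3-1$. Hence robust cribbing does not imply $\mathcal C_{\text{s-c}}=\mathcal R^\infty$.

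The proof is in Appendix C.

*Remark 1.* The converse in [2] fails at its last step, where $U$ is taken to be constant and $X_1,X_2$ are identified with the messages. Alice 2's input also depends on her measurement outcomes. The state generated by a code therefore need not have the form (1), even for the $n$-fold channel.

*Remark 2.* That argument does give a regularized formula, for every channel, if $x_2$ labels an entire strictly-causal encoder. Fix $n$ and Alice 2's instruments. Let $x_1$ label a state of $A_1^n$, and let $x_2$ label a rule for preparing $A_2^n$ as in Section II-C. This defines a classical-quantum MAC $(x_1,x_2)\mapsto\rho_{B^n}$. By Winter's theorem [12], for independent $X_1,X_2$, its capacity region contains every pair $(nR_1,nR_2)$ with

$$nR_1\le I(X_1;B^n),\qquad nR_2\le I(X_2;B^n|X_1).$$

Conversely, by Fano's inequality, reliable codes satisfy these bounds up to $o(n)$ with $X_k=M_k$. Thus $\mathcal C_{\text{s-c}}$ is the closure of the union of these rectangles. This formula does little more than restate the coding problem.

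### C. Robust Cribbing with Classical Inputs

For classical inputs, changing one term of (2) gives a valid outer bound.

**Theorem 5.** Suppose that the inputs are classical and cribbing is robust.

1. The region $\mathcal C_{\text{s-c}}$ lies in the closure of the set of pairs that satisfy
$$R_1\le I(X_1;E|U),\qquad R_2\le I(X_2;BE|X_1U),\qquad R_1+R_2\le I(X_1X_2;B)\tag{6}$$
for some $p_Up_{X_1|U}p_{X_2|U}$, where $X_1,X_2$ are the input letters.
2. If, in addition, $\mathcal L(|x_1\rangle\langle x_1|)$ is a product state on $A_1'E$ for every letter $x_1$, then
$$\mathcal C_{\text{s-c}}=\mathcal R^\infty=\mathrm{cl}\,\mathcal R^{\rm DF}.$$

The proof is in Appendix D. The second statement includes the classical-quantum MAC with noiseless cribbing, $A_1'=E=X_1$. The capacity formula for that channel in [2, Sec. IV-A] is therefore unaffected by Theorem 4.

## V. Summary and Discussion

The decode-forward region of [2] follows from three applications of single-user coding. Lemma 1 accounts both for the disturbance between Bob's two measurements and for any entanglement between his system and Alice 2's.

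Robustness does not make this scheme optimal. In the counterexample, Alice 2 forwards her observation without decoding it, and Bob uses it to remove noise from her own earlier transmission. The product condition in Theorem 5 excludes this effect for classical inputs. For general robust cribbing, we have no characterization beyond Remark 2. The causal, non-causal, and partial decode-forward results of [2] are not examined here.

## Appendix A: Proofs of Lemmas 1 and 2

### Lemma 1

Write

$$\mathbb 1-F=\sum_i\sqrt{P_r}\cdots\sqrt{P_{i+1}}\,\big(\mathbb 1-\sqrt{P_i}\big).$$

Each $\sqrt{P_i}$ is a contraction, and $(\mathbb 1-\sqrt{P_i})^2\preceq\mathbb 1-P_i$. With $t=\|F\sqrt\rho\|_2$, the triangle inequality gives

$$1-t\le\|(\mathbb 1-F)\sqrt\rho\|_2\le\sum_i\sqrt{\mathrm{Tr}[(\mathbb 1-P_i)\rho]}.$$

Finally, $1-t^2\le2(1-t)$. ∎

### Lemma 2

For any $0\preceq\Gamma\preceq\mathbb 1$,

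$$0\le\big\|G^{-1/4}\rho_mG^{-1/4}-G^{1/4}\Gamma G^{1/4}\big\|_2^2=\mathrm{Tr}(\Lambda_m\rho_m)-2\,\mathrm{Tr}(\Gamma\rho_m)+\mathrm{Tr}\big(\Gamma G^{1/2}\Gamma G^{1/2}\big).$$

The last term is at most $\mathrm{Tr}(\Gamma G)$, so

$$\mathrm{Tr}[(\mathbb 1-\Lambda_m)\rho_m]\le\mathrm{Tr}[(\mathbb 1-\Gamma)\rho_m]+\sum_{m'\ne m}\mathrm{Tr}(\Gamma\rho_{m'}).\tag{7}$$

This is Cheng's inequality [19]. The derivation is a variant of the Cauchy–Schwarz arguments in [20] and [6, Lemma 2.1].

If $I(X;C|S)=0$, then $M=1$ and there is no error. Otherwise, let $\delta=(1-\gamma)I(X;C|S)/4$, and put $\bar\rho=\mathbb E[\rho_m|S^n]=\bigotimes_i\sum_xp_{X|S}(x|S_i)\sigma^{S_i,x}$. Define two spectral projectors:

- $\Pi$ selects the eigenvalues of $\bar\rho$ that are at most $2^{-n(H(C|S)-\delta)}$.
- $\Pi'$ selects the eigenvalues of $\rho_m$ that are at least $2^{-n(H(C|SX)+\delta)}$.

Draw the sequences and measure $\rho_m$ in its product eigenbasis. The negative logarithm of the observed eigenvalue is a sum of $n$ i.i.d. variables with mean $H(C|SX)$. For $\bar\rho$, the same holds with mean $H(C|S)$. By the weak law of large numbers,

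$$\mathbb E\,\mathrm{Tr}(\Pi'\rho_m)\to1,\qquad \mathbb E\,\mathrm{Tr}(\Pi\rho_m)=\mathbb E\,\mathrm{Tr}(\Pi\bar\rho)\to1,$$

and these expectations depend on neither $m$ nor $M$.

Take $\Gamma=\Pi\Pi'\Pi$ in (7). The expectation of the first term tends to zero, by Lemma 1 and concavity of the square root. Given $(S^n,X^n(m))$, each other state $\rho_{m'}$ has mean $\bar\rho$. Since $\mathrm{Tr}\,\Pi'\le2^{n(H(C|SX)+\delta)}$, the conditional expectation of the sum is at most

$$M\,\mathrm{Tr}(\Pi'\,\Pi\bar\rho\,\Pi)\le M\,2^{-n(I(X;C|S)-2\delta)}\le2^{-2n\delta}.\qquad∎$$

## Appendix B: Proof of Theorem 3

Fix an ensemble and a pair $(R_1,R_2)$ that satisfies (2). Set $R'=\min\{R_1,I(UX_1;B)\}$ and $R''=R_1-R'$. Then

$$R'+R''\le I(X_1;E|U),\qquad R'\le I(UX_1;B),\qquad R''+R_2\le I(X_2;B|X_1U).\tag{8}$$

If $R''=0$, the last inequality is the second bound in (2). Otherwise it is the third bound, by (3).

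### A. Classical Codebook Construction

Fix $\gamma\in(0,1)$. Let the indices $k,\ell,w$ range over sets of sizes $\lfloor2^{n\gamma R'}\rfloor$, $\lfloor2^{n\gamma R''}\rfloor$, $\lfloor2^{n\gamma R_2}\rfloor$, respectively. In a given block, $m=(k,\ell)$ is Alice 1's previous message, $m'$ is her new message from the same set, and $w$ is Alice 2's message.

Draw independent sequences $u^n(k)$ from $\prod_ip_U$. Given these, draw all of the following independently:

$$x_1^n(k,m')\sim\prod_ip_{X_1|U}(\cdot|u_i(k)),\qquad x_2^n(k,\ell,w)\sim\prod_ip_{X_2|U}(\cdot|u_i(k)).$$

The index $\ell$ appears only in Alice 2's codeword, which is the change from the codebook of [2]. The corresponding output state is

$$\rho^{m,m',w}_{B^nE^n}=\omega^{x_1^n(k,m'),\,x_2^n(k,\ell,w)}.$$

The three inequalities in (8) allow three applications of Lemma 2.

1. For each $k$, take $(S,X,C)=(U,X_1,E)$. This gives a POVM $\{K_{m'|k}\}$ on $E^n$ for the index $m'$.
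2. For each $m'$, take $S$ constant, $X=(U,X_1)$, and $C=B$, with states $\sigma^{u,x_1}=\sum_{x_2}p_{X_2|U}(x_2|u)\,\omega_B^{x_1,x_2}$. The codewords $(u^n(k),x_1^n(k,m'))$ are i.i.d. over $k$. This gives a POVM $\{P_{k|m'}\}$ on $B^n$ for the index $k$.
3. For each $(k,m')$, take $(S,X,C)=((U,X_1),X_2,B)$. This gives a POVM $\{Q_{\ell,w|k,m'}\}$ on $B^n$ for the single index $(\ell,w)$.

For every $(m,m',w)$, each POVM has expected error at most $\varepsilon_n$ on $\rho^{m,m',w}$, with a common sequence $\varepsilon_n\to0$. For $K$ and $Q$, this is the statement of Lemma 2. The POVM $P$ does not depend on the codewords $x_2^n$, and averaging over them turns $\rho_{B^n}^{m,m',w}$ into $\sigma^{u^n(k),x_1^n(k,m')}$. So the bound holds for $P$ as well.

### B. Encoding and Decoding

Use $J$ blocks of length $n$. Alice 1 has messages $m(j)=(k(j),\ell(j))$ for $1\le j<J$, and $m(0)=m(J)=(1,1)$ are known to everyone. Alice 2 has messages $w(1),\dots,w(J)$.

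*Encoder 1.* In block $j$, send $\theta^{x_1^n(k(j-1),m(j))}$.

*Encoder 2.* In block $j$, let $(\tilde k,\tilde\ell)$ be the current estimate of $m(j-1)$. Send $\zeta^{x_2^n(\tilde k,\tilde\ell,w(j))}$. After the block, measure its cribbing systems with $\{K_{m'|\tilde k}\}$ to estimate $m(j)$. This encoder is strictly causal.

*Backward decoding.* For $j=J,\dots,1$, let $m'$ be Bob's estimate of $m(j)$. He estimates $(m(j-1),w(j))$ by measuring block $j$ with $P$ and then $Q$, that is, with the POVM

$$D_{k,\ell,w|m'}=\sqrt{P_{k|m'}}\;Q_{\ell,w|k,m'}\,\sqrt{P_{k|m'}}.$$

### C. Analysis of Probability of Error

Let

$$s(m,m',w)=\mathrm{Tr}\big[(D_{k,\ell,w|m'}\otimes K_{m'|k})\,\rho^{m,m',w}\big].$$

Apply Lemma 1 on $B^nE^n$ to the three operators $P\otimes\mathbb 1$, $Q\otimes\mathbb 1$, and $\mathbb 1\otimes K$. By concavity of the square root, $\mathbb E[1-s(m,m',w)]\le6\sqrt{\varepsilon_n}$.

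Fix the codebook and the messages. Along the sequence of outcomes in which all estimates of Alice 2 and Bob are correct, every input and every measurement is the one indexed by the true messages. These inputs form a product over blocks, and each measurement acts within one block. This sequence of outcomes therefore has probability

$$\prod_{j=1}^Js_j\ \ge\ 1-\sum_{j=1}^J(1-s_j),\qquad s_j=s\big(m(j-1),m(j),w(j)\big).$$

Averaging over messages and codebooks shows that some codebook has average error at most $6J\sqrt{\varepsilon_n}$.

As $n\to\infty$, the error vanishes and the rates tend to $\gamma(1-1/J)R_1$ and $\gamma R_2$. Lengths not divisible by $J$ are handled by leaving fewer than $J$ channel uses idle. Letting $J\to\infty$ and $\gamma\to1$ proves $\mathcal R^{\rm DF}\subseteq\mathcal C_{\text{s-c}}$.

A strictly-causal code for a tensor power of the channel is also strictly causal for the channel itself. Applying the result to each tensor power gives $\mathcal R^\infty\subseteq\mathcal C_{\text{s-c}}$. ∎

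## Appendix C: Proof of Theorem 4

### A. A Zero-Error Code

Let the messages be $s^n,v^n\in\mathbb Z_3^n$, and set $s_0=s_{n+1}=v_{n+1}=Z_0=0$. At time $i=1,\dots,n+1$, the transmitters send

$$(S_i,T_i)=(s_i,s_{i-1}),\qquad(V_i,W_i)=(v_i,Z_{i-1}).$$

For $1\le i\le n$, we have $W_{i+1}-T_{i+1}=N_i\in\{0,1\}$. At time $i+1$, Bob therefore reads $T_{i+1}=s_i$ and $D_{i+1}=N_i$. He computes $Z_i=s_i+N_i$ and subtracts it from his earlier output $Z_i+v_i$. Both messages are recovered without error, each at rate $\frac n{n+1}\log3$.

### B. A Bound on the Regularized Region

Take any ensemble for the $n$-fold channel. The inputs are measured, so all variables are classical. Given $U$, the triples $(X_1,S^n,T^n)$ and $(X_2,V^n,W^n)$ are independent. Put $c=\log3-1$. By data processing,

$$I(X_1;E^n|U)\le I(S^nT^n;Z^nT^n|U)=H(Z^nT^n|U)-n\le nc+\sum_iH(T_i|U).\tag{9}$$

Since $I(X_2;S^nT^n|X_1U)=0$, we also have

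$$\begin{aligned}I(X_2;B^n|X_1U)&\le I(X_2;B^n|X_1S^nT^nU)\\&\le H(B^n|T^nU)-H(B^n|S^nT^nV^nW^n)\\&\le\sum_i\big[\log3+H(D_i|T_iU)-1-H(D_i|T_iW_i)\big]\\&=nc+\sum_iI(W_i;D_i|T_iU).\end{aligned}\tag{10}$$

Let $\mathcal K\subset\mathbb R^2$ be the set of pairs $(H(T),I(W;D|T))$ arising from independent $T,W$ in $\mathbb Z_3$, with $D$ as in (5). This set is compact, and so is its convex hull. Given $U=u$, the variables $T_i,W_i$ are independent. Averaging over $i$ and $u$ in (9)–(10) shows that every pair in $\frac1n\mathcal R^{\rm DF}(\mathcal N^{\otimes n}\circ\mathcal L^{\otimes n})$ satisfies

$$R_1\le c+a,\qquad R_2\le c+b\qquad\text{for some }(a,b)\in\mathrm{conv}\,\mathcal K.\tag{11}$$

By compactness, (11) holds throughout $\mathcal R^\infty$.

For independent $T,W$,

$$I(W;D|T)=H(D|T)-\Pr(W-T=2)\le1.$$

Equality forces $W$ to be uniform on $\{t,t+1\}$ for every $t$ in the support of $T$. These sets are distinct for distinct $t$, so $T$ is constant. Thus $b\le1$ on $\mathcal K$, with equality only if $a=0$, and the same is true on its convex hull. If $R_2=\log3$, then (11) gives $b=1$, and hence $R_1\le c$. ∎

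## Appendix D: Proof of Theorem 5

### Part 1

Consider a sequence of codes with vanishing error. Since the inputs are measured, each encoder can be simulated classically with private randomness. Let $\bar M_k$ consist of Alice $k$'s message and randomness. Then $X_{1,i}$ is a function of $\bar M_1$, and $X_{2,i}$ is a function of $(\bar M_2,Z^{i-1})$.

As in the classical converse [1], take the past observations as the auxiliary variable, $U_i=Z^{i-1}$. Neither the cribbing channel nor the instruments involve $\bar M_2$, so $\bar M_2$ is independent of $(\bar M_1,Z^n)$. Consequently, $X_{1,i}$ and $X_{2,i}$ are independent given $U_i$.

Let $G_i$ consist of $B^i$, $Z^i$, and the cribbing systems after the $i$th measurement, with $G_0$ trivial. It is obtained from $G_{i-1}B_iE_i$ by a channel that does not depend on $\bar M_1,\bar M_2$. Given $(\bar M_1,\bar M_2,U_i)$, the pair $B_iE_i$ is in the state $\omega^{X_{1,i},X_{2,i}}$, in tensor product with $G_{i-1}$. Data processing and the chain rule give

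$$\begin{aligned}I(\bar M_1;G_i|\bar M_2)-I(\bar M_1;G_{i-1}|\bar M_2)&\le I(\bar M_1;B_iE_i|\bar M_2G_{i-1})\\&\le H(B_iE_i|X_{2,i}U_i)-H(B_iE_i|X_{1,i}X_{2,i}U_i)\\&=I(X_{1,i};B_iE_i|X_{2,i}U_i).\end{aligned}$$

The same calculation holds with the senders interchanged. The product structure also gives $I(\bar M_1\bar M_2;B_i|B^{i-1})\le I(X_{1,i}X_{2,i};B_i)$.

Sum these inequalities over $i$ and apply Fano's inequality, noting that $G_n$ contains $B^n$. Let $\tau$ be an independent uniform time index, and set $U=(\tau,U_\tau)$ and $X_k=X_{k,\tau}$. Up to terms that vanish as $n\to\infty$,

$$R_1\le I(X_1;BE|X_2U),\qquad R_2\le I(X_2;BE|X_1U),\qquad R_1+R_2\le I(X_1X_2;B|\tau).$$

The last quantity is at most $I(X_1X_2;B)$, by concavity of entropy. For the first,

$$I(X_1;BE|X_2U)\le I(X_1;A_1'E|X_2U)=I(X_1;A_1'E|U)=I(X_1;E|U).$$

The three steps use data processing, conditional independence, and robustness with $A_0=X_1$ for each value of $U$. This proves (6).

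### Part 2

Under the product condition, $\omega_{BE}^{x_1,x_2}=\omega_B^{x_1,x_2}\otimes\omega_E^{x_1}$. Hence $I(X_2;BE|X_1U)=I(X_2;B|X_1U)$, and (6) becomes (2). Together with Theorem 3,

$$\mathcal C_{\text{s-c}}\subseteq\mathrm{cl}\,\mathcal R^{\rm DF}\subseteq\mathcal R^\infty\subseteq\mathcal C_{\text{s-c}}.\qquad∎$$
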